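# Exact Relaxation or Maximum Cut: A Dichotomy for Maximization over Compact Domains

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fix a compact metric space $D$ and two finite families of continuous functions of $D$-valued variables. We consider all problems whose objective is a nonnegative combination of terms from the first family, and whose inequality constraints are nonnegative combinations of terms from the second. The number of constraints and their right-hand sides are arbitrary. We prove that either a linear relaxation over probability measures is exact for every such problem, or the class encodes maximum cut and is $\mathcal{NP}$-hard at some fixed additive accuracy. The first case occurs precisely when every feasible instance that is symmetric under an involution of the variables has a symmetric optimal solution. For rational polynomial terms on a cube, ball or sphere, the first case yields an approximate decision algorithm that is polynomial in the input size and $1/\epsilon$. For polynomial data in the second case, no fixed level of the semidefinite programming hierarchy is exact.

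**Key words:** Quadratic programming, exact relaxation, maximum cut, complexity dichotomy, valued constraint satisfaction.

**AMS subject classification:** 90C20, 90C22, 90C26, 68Q17.

## 1 Introduction

Zhang [23] studied the maximization of $x^TQx$ under convex constraints on the squares $x_i^2$, and found two kinds of behavior. If the off-diagonal entries of $Q$ are nonnegative, the semidefinite programming (SDP) relaxation is exact. If they are nonpositive, the problem contains maximum cut, and for $Q\succeq0$ it inherits the guarantee of Goemans and Williamson [7]. More exact classes have since been found; see Kim and Kojima [12], Sojoudi and Lavaei [19], and the overview in [13]. Xia [22, Section 5] conjectures that every polynomially solvable optimization problem has a hidden convex reformulation.

We ask whether any third kind of behavior is possible. Zhang's sign conditions prescribe which terms may occur, but not how many there are or which variables they join. We show that every class defined in this way, by finitely many continuous terms on a compact domain, either has an exact linear relaxation or encodes maximum cut. The relaxation is the same for all classes. The terms need not be quadratic or smooth, the variables may be vectors, and no particular term is required to be present. Unless $\mathcal P=\mathcal{NP}$, this proves a version of Xia's conjecture for these classes, with a reformulation in a space of measures. Classes that restrict the interaction graph or the number of constraints are not covered, except for the case of no constraints.

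The closest earlier result is the dichotomy of Thapper and Živný [20], which treats finite domains without constraints and builds on [15]. For infinite domains there are classifications of particular structures: semilinear extensions of linear programming [4] and temporal problems [3]. Piecewise linear homogeneous submodular terms are treated in [5]. The compact case does not follow from [20] by discretization, since an easy continuous class can be hard on every grid. Our proof takes a different route. We show that a failure of exactness produces a seminorm satisfying a system of wave equations, and that every such seminorm is a mixture of cuts.

We use the following notation. The space $D$ is a nonempty compact metric space, and $D^n$ carries the sum of the coordinate distances. A *family* on $D$ is a set of continuous functions $f:D^k\to\Re$, where $k\ge1$ may depend on $f$. The optimal value of a problem $(P)$ is $v(P)$, which is $-\infty$ if $(P)$ is infeasible. A *graph* is directed, may have loops, and has positive arc weights $w_e$ summing to one. Its maximum-cut value is
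$$\mathrm{mc}(w)=\max_{\omega\in\{-1,+1\}^n}\sum_{e=(i,j)}w_e\,\mathrm{cut}(\omega_i,\omega_j),\qquad \mathrm{cut}(a,b)=\frac{1-ab}{2}.$$

## 2 Maximization with prescribed terms

For a family $\Gamma$, a *$\Gamma$-sum* is a finite expression
$$F(x)=c+\sum_t w_t\,f_t(x_{i(t,1)},\dots,x_{i(t,k_t)}),\qquad c\in\Re,\quad w_t\ge0,\quad f_t\in\Gamma. \tag{2.1}$$
Indices may repeat within a term. The *weight* of $F$ is $|F|=\sum_t w_t$. An instance of the pair $(\Gamma,\Delta)$ is a problem
$$\begin{array}{lll}(P)&\text{maximize}&F_0(x)\\&\text{subject to}&F_j(x)\ge0,\quad j=1,\dots,m,\\&&x\in D^n,\end{array}$$
where $F_0$ is a $\Gamma$-sum and $F_1,\dots,F_m$ are $\Delta$-sums. Finitely many types of variables can be accommodated by taking $D$ to be the product of their domains.

The *marginal relaxation* has a Borel probability measure $\mu_i$ on $D$ for each variable, and a Borel probability measure $\pi_t$ on $D^{k_t}$ for each term of each $F_j$. For a sum (2.1), write $F[\pi]=c+\sum_t w_t\int f_t\,d\pi_t$. The relaxation is
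$$\begin{array}{lll}(M)&\text{maximize}&F_0[\pi]\\&\text{subject to}&F_j[\pi]\ge0,\quad j=1,\dots,m,\\&&\text{the $l$-th marginal of $\pi_t$ is $\mu_{i(t,l)}$, for all $t,l$.}\end{array}$$
This is the continuous form of the basic linear relaxation of [15]; see also [1, 2]. Point masses show that $v(P)\le v(M)$. By compactness, both values are attained when finite. We call $(\Gamma,\Delta)$ *exact* if $v(P)=v(M)$ for every instance.

Three known examples are exact for different reasons.

* If $D\subset\Re^d$ is convex and all terms are concave, take $x_i$ to be the mean of $\mu_i$.
* Let $D=[-1,1]$, $\Gamma=\{st,\,t^2,\,-t^2\}$ and $\Delta=\{t^2,-t^2\}$. This is Zhang's exact class, with $x^2$ restricted to a polytope. Take $x_i=(\int t^2d\mu_i)^{1/2}$ and apply the Cauchy–Schwarz inequality.
* If $D\subset\Re$, all terms are supermodular and $\Delta=\emptyset$, couple the $\mu_i$ monotonically [1].

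To discuss complexity, define the *$\epsilon$-problem* as follows. The input is an instance with rational weights and constants, normalized so that $|F_j|\le1$ for $j=0,\dots,m$. The task is to distinguish between:

* **Yes:** $v(P)\ge0$.
* **No:** every $x\in D^n$ has $F_j(x)<-\epsilon$ for some $j\in\{0,\dots,m\}$.

Our main result is the following. Its proof occupies Sections 3 and 4.

**Theorem 2.1** *Let $\Gamma$ and $\Delta$ be finite families on a compact metric space.*

*(i) The pair $(\Gamma,\Delta)$ is exact if and only if the following holds: whenever an involution of the variables preserves the objective and the nonempty feasible set of an instance, it fixes some optimal solution.*

*(ii) If $(\Gamma,\Delta)$ is not exact, then its $\epsilon$-problem is $\mathcal{NP}$-hard for some fixed $\epsilon>0$.*

The algorithmic side is simpler. The rounding step below uses the variable folding idea of Raghavendra and Steurer [18].

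**Theorem 2.2** *Let $\Gamma,\Delta$ be finite families of rational polynomials on $D\subset\Re^d$. Suppose that a $\delta$-net of rational points of $D$ can be listed in time polynomial in $1/\delta$, as is the case for the unit cube, ball and sphere. If $(\Gamma,\Delta)$ is exact, then the $\epsilon$-problem is solvable in time polynomial in the input size and $1/\epsilon$. For each fixed $\epsilon$, one can also find, in polynomial time on Yes instances, a point with $F_j(x)\ge-\epsilon$ for all $j\ge0$.*

**Proof.** Choose a net $A$ such that moving all arguments to their nearest net points changes each function in $\Gamma\cup\Delta$ by at most $\epsilon/4$. Ask whether there are consistent measures, supported on $A$ and its powers, with $F_j[\pi]\ge-\epsilon/4$ for all $j\ge0$. The arities are fixed, so this is a linear program of polynomial size. It is feasible on Yes instances. If it is feasible, exactness applied to the functions $F_j+\epsilon/4$ excludes the No case.

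To find a point, divide the simplex of measures on $A$ into cells of diameter $\eta$ in total variation. Identify variables whose measures lie in the same cell, and keep one of their measures. Consistency is restored by altering each coordinate of each $\pi_t$ with probability at most $\eta$. For $\eta$ a small constant multiple of $\epsilon$, this changes every $F_j[\pi]$ by at most $\epsilon/4$. By exactness, the identified instance has a point with all $F_j\ge-\epsilon/2$, and hence a net point with all $F_j\ge-\epsilon$. Its number of variables is bounded in terms of $\epsilon$, so enumeration finds such a point. $\square$

Two examples show the role of the domain. The family $\Gamma=\{-(s+t)^2,\,t,\,-t\}$ is concave, and so $(\Gamma,\emptyset)$ is exact on $[-1,1]$. Restrict it to any finite subset with consecutive points $a<b$. The symmetric sum $-(x_1+x_2-a-b)^2$ then has no maximizer with $x_1=x_2$. Thus every nontrivial discretization is hard.

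Compactness also cannot be dropped, unless $\mathcal P=\mathcal{NP}$. On the unit sphere of an infinite-dimensional Hilbert space, the family $\{-\langle s,t\rangle\}$ gives the SDP relaxation of maximum cut, which is tractable. Yet the instance $-\langle x_1,x_1\rangle$ has $v(P)=-1$ and $v(M)=1$.

## 3 Symmetry breaking and maximum cut

In this section there are no constraints, and families may be infinite.

**Definition 3.1** *A family $\Gamma$* breaks symmetry *if some $\Gamma$-sum is invariant under a group $G$ of permutations of its variables, but has no maximizer fixed by $G$.*

Let $\Phi$ be a finite family, possibly on another compact space. A *translation* of $\Phi$ into $\Gamma$ assigns to each $k$-ary $\phi\in\Phi$ a $\Gamma$-sum $H_\phi(z,x_1,\dots,x_k,y)$. Here $z$, $x_i$ and $y$ are blocks of variables. The length of $z$ and the common length of the $x_i$ do not depend on $\phi$.

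To translate a $\Phi$-sum $F$, replace each variable by a block and each term $\phi$ by $H_\phi$. All terms share the block $z$, and each term receives its own block $y$. The translation has *error* at most $\delta$ if it changes the maximum of every $F$ by at most $\delta|F|$.

**Definition 3.2** *The family $\Gamma$* simulates *a family $\Phi$ if every finite subfamily of $\Phi$ has translations into $\Gamma$ with arbitrarily small error.*

Simulation is transitive. Indeed, suppose that a translation has error $\delta$ and uses sums of weight at most $W$. Composing it with a translation of error $\delta/W$ gives error at most $2\delta$.

**Theorem 3.1** *A family on a compact metric space that breaks symmetry simulates $\{\mathrm{cut}\}$.*

We need three lemmas. By Zorn's lemma, there is a maximal family $K\supseteq\Gamma$ on $D$ that is simulated by $\Gamma$. Transitivity gives the following rule:
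$$\text{if $K$ simulates a family $K'\supseteq K$ on $D$, then $K'=K$.} \tag{3.1}$$
In particular, $K$ contains all $K$-sums, and it is closed under uniform limits and under maximization over some of the arguments. We say that a function *belongs to $K$ on $S$* if it is the restriction to $S$ of a member of $K$.

Call a nonempty compact set $S\subseteq D^n$ *definable* if, for all $\delta,M>0$, there is $u\in K$ with
$$u\ge0\ \text{ on }S,\qquad u(x)\le\delta-M\,\mathrm{dist}(x,S)\ \text{ on }D^n. \tag{3.2}$$
The set $D^n$ is definable, and so are products of definable sets. We shall repeatedly use uniform continuity in the following form: for continuous $h$ and $\delta>0$, there is $M$ such that
$$|h(x)-h(x')|\le\delta+M\,\mathrm{dist}(x,x')\quad\text{for all }x,x'. \tag{3.3}$$

**Lemma 3.1** *Let $S\subseteq D^n$ be definable.*

*(a) If $h\in K$, then $x\mapsto\max_{y\in S}h(x,y)$ belongs to $K$. Moreover, $K$ simulates any family on the domain $S$ whose members belong to $K$ on powers of $S$.*

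*(b) For every $n$-ary $h\in K$, the set of maximizers of $h$ over $S$ is definable.*

*(c) If a group $G$ of coordinate permutations preserves $S$, then there is a $G$-invariant definable set $T\subseteq S$ on which $\sum_{g\in G}h(gx)$ is constant for every $n$-ary $h\in K$.*

**Proof.** (a) Choose $M$ by (3.3), and then $u$ by (3.2). The function $\max_{y\in D^n}(h(x,y)+u(y))$ is within $2\delta$ of $\max_{y\in S}h(x,y)$. This proves the first claim. For the second, translate $h$ into $h(x_1,\dots,x_k)+\sum_i u(x_i)$. The maximum cannot decrease, since $u\ge0$ on $S$. Moving each block to a nearest point of $S$ shows that it increases by at most $(k+1)\delta$ per unit of weight.

(b) Normalize $\max_Sh=0$, let $T$ be the set of maximizers, and fix $\delta,M$. By compactness, for large $\lambda$ we have $\lambda h+M\,\mathrm{dist}(\cdot,T)\le\delta/3$ on $S$. By (3.3), there is $M'$ such that
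$$\lambda h+M\,\mathrm{dist}(\cdot,T)\le 2\delta/3+M'\,\mathrm{dist}(\cdot,S)\quad\text{on }D^n.$$
Take $u$ from (3.2) with parameters $\delta/3$ and $M'$. Then $u+\lambda h$ satisfies (3.2) for $T$.

(c) The intersection of a chain of definable sets is definable. Indeed, it is nonempty and compact, and some member of the chain lies within distance $\delta/(2M)$ of it. The function (3.2) for that member, with parameters $\delta/2$ and $M$, serves for the intersection. Hence $S$ contains a minimal $G$-invariant definable set $T$. The maximizers of $\sum_g h(gx)$ over $T$ form a $G$-invariant set, which is definable by (b). This set must be all of $T$. $\square$

Let $C$ be the set of points $a\in D$ such that substituting $a$ for an argument of a member of $K$ always gives a member of $K$. The next lemma takes the place of the passage to a core with constants in the finite theory [10, 20].

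**Lemma 3.2** *The set $C$ is definable, and every $n$-ary member of $K$ has a global maximizer in $C^n$.*

**Proof.** Apply Lemma 3.1(c), with the trivial group, to the set of global maximizers of the given function. We obtain a definable set $T$ on which all $n$-ary members of $K$ are constant. Fix $a\in T$, and let $K_a\supseteq K$ consist of the functions $h(a,\cdot)$ with $h\in K$.

Translate $h(a,x)$ into $h(z,x)+u(z)$, where $z$ is the shared block and $u$ satisfies (3.2) for $T$. Choose $M$ so that (3.3) holds for the finitely many functions $h$ being translated. A $K_a$-sum $F(a,x)$ becomes $F(z,x)+|F|u(z)$. The function $z\mapsto\max_xF(z,x)$ belongs to $K$, and so is constant on $T$. Taking $z=a$ for the lower bound, and moving $z$ to a nearest point of $T$ for the upper bound, we get
$$\max_xF(a,x)\le\max_{z,x}\big(F(z,x)+|F|u(z)\big)\le\max_xF(a,x)+2\delta|F|.$$
Thus $K$ simulates $K_a$, and (3.1) gives $K_a=K$. It follows that $a\in C^n$, which proves the second claim.

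In particular $C$ is nonempty. It is closed because $K$ is closed under uniform limits. Since every $K$-sum has a maximizer in $C^n$, adding terms $-\mathrm{dist}(x_i,C)$ to it does not change its maximum. Such terms can therefore be translated into zero. By (3.1) we have $-\mathrm{dist}(\cdot,C)\in K$, so $C$ is definable. $\square$

The last lemma produces the cuts. The use of the Fourier transform to represent a norm as a mixture of absolute values is classical; see [14].

**Lemma 3.3** *Let $N$ be a seminorm on $\Re^p$, with unit vectors $e_1,\dots,e_p$. Suppose that $N(s+te_i)+N(s-te_i)$ is independent of $i$, for all $s\in\Re^p$ and $t\ge0$. Then*
$$N(s)=\sum_\theta\nu_\theta\,|\theta^Ts|,\qquad\nu_\theta\ge0,$$
*where $\theta$ ranges over the vectors in $\{-1,+1\}^p$ with $\theta_1=1$.*

**Proof.** The case $p=1$ is immediate, so let $p\ge2$. Subtract $2N(s)$, divide by $t^2$ and let $t\to0$. This gives $\partial_i^2N=\partial_1^2N$ in the sense of distributions. The Fourier transform $\widehat N$ is a real, even, tempered distribution, homogeneous of degree $-p-1$, and
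$$(\xi_i^2-\xi_1^2)\widehat N=0,\qquad i=2,\dots,p. \tag{3.4}$$
Its support is therefore contained in the lines $\Re\theta$, which meet only at the origin.

Fix $\theta$, and use the coordinates $\tau=\xi_1$ and $\eta_i=\xi_i-\theta_i\xi_1$ for $i\ge2$. Consider the part of $\widehat N$ carried by $\Re\theta\setminus\{0\}$. The factor $\xi_i+\theta_i\xi_1$ does not vanish there, so (3.4) shows that every $\eta_i$ annihilates this part. It thus has the form $\rho(\tau)\otimes\delta_0(\eta)$, where $\delta_0$ is the Dirac measure and $\rho$ is a distribution on $\Re\setminus\{0\}$. Since $\delta_0$ is homogeneous of degree $-(p-1)$, the distribution $\rho$ is even and homogeneous of degree $-2$. Hence $\rho$ is a multiple of $\tau^{-2}$.

Away from the origin, the transform of $|\theta^Ts|$ is a nonzero real multiple of $\tau^{-2}\otimes\delta_0(\eta)$. We can therefore choose real numbers $\nu_\theta$ so that the transform of $N(s)-\sum_\theta\nu_\theta|\theta^Ts|$ is supported at the origin. This difference is then a polynomial. It is even and positively homogeneous of degree one, so it is zero.

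Finally, cross the hyperplane $\theta^Ts=0$ at a point lying on none of the other hyperplanes. The slope of $N$ jumps by a positive multiple of $\nu_\theta$. Convexity gives $\nu_\theta\ge0$. $\square$

**Proof of Theorem 3.1:**

Let $F$ and $G$ be as in Definition 3.1, with $n$ variables. By Lemmas 3.1 and 3.2, there is a $G$-invariant definable set $S\subseteq C^n$ of global maximizers of $F$ such that
$$\sum_{g\in G}u(gx)\ \text{ is constant on $S$, for every $n$-ary }u\in K. \tag{3.5}$$

*Step 1: an interaction survives on $S$.* Let $S_i$ be the $i$-th projection of $S$, and put $\Pi=\prod_iS_i$. Since $S_i$ depends only on the orbit of $i$, the set $\Pi$ contains a point fixed by $G$.

Suppose that $F(x)=\sum_i\phi_i(x_i)$ on $\Pi$. Every point of $S$ maximizes $F$ over $\Pi$, so every point of $S_i$ maximizes $\phi_i$ over $S_i$. Then all points of $\Pi$ are global maximizers, including the fixed one. This contradicts the choice of $F$.

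Hence $F$ has a nonzero mixed difference on $\Pi$ in some two coordinates $i\ne j$, with the remaining coordinates held at points of $C$. Substitute these constants into $F$, put $x_i$ in position $i$, and put $y_j$ in position $j$. We obtain $h(x,y)\in K$ for which
$$B\big((x,x'),(y,y')\big)=h(x,y)+h(x',y')-h(x,y')-h(x',y)$$
is not identically zero on $S^2\times S^2$.

*Step 2: the interaction can be negated.* Fix $a\in S$, and let $\kappa(y)=\sum_{g}h(ga,y)$, which belongs to $K$. For $y\in S$ we have $h(\cdot,y)\in K$, so (3.5) gives $\sum_gh(gx,y)=\kappa(y)$ for all $x\in S$. Applying (3.5) also to $\kappa$, we find that
$$-h(x,y)=\sum_{g\ne\mathrm{id}}h(gx,y)+\sum_{g\ne\mathrm{id}}\kappa(gy)+\text{constant}\qquad\text{on }S\times S.$$
Consequently $B$ belongs to $K$ on $S^2\times S^2$.

*Step 3: a seminorm.* Let $\sigma$ exchange the two factors of $S^2$. Then
$$B(\sigma X,Y)=B(X,\sigma Y)=-B(X,Y).$$
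Write $b_X=B(X,\cdot)$, and let $\|\cdot\|$ be the supremum norm on $S^2$. Every linear combination $b$ of the functions $b_X$ is odd under $\sigma$, so $\|b\|=\max_{Y\in S^2}b(Y)$.

By Lemma 3.1(a), the function $X\mapsto\|b_X\|$ belongs to $K$ on $S^2$. Its maximum $\gamma$ is positive, and its set of maximizers is definable and $\sigma$-invariant. Apply Lemma 3.1(c) to this set. We obtain a $\sigma$-invariant definable set $T\subseteq S^2$ on which $\|b_X\|=\gamma$, and on which $u(X)+u(\sigma X)$ is constant for every $2n$-ary $u\in K$.

Take any $X_1,\dots,X_p\in T$, and put $N(s)=\|\sum_is_ib_{X_i}\|$. For fixed $s\in\Re^p$ and $t\ge0$, the function
$$u(X)=\Big\|\sum_is_ib_{X_i}+tb_X\Big\|$$
belongs to $K$ on $T$. Here the $X_i$ may be substituted because their coordinates lie in $C$, and negative coefficients are absorbed by $-b_{X_i}=b_{\sigma X_i}$. Since
$$u(X_i)+u(\sigma X_i)=N(s+te_i)+N(s-te_i),$$
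Lemma 3.3 applies. Its coefficients satisfy $\sum_\theta\nu_\theta=N(e_1)=\gamma$.

*Step 4: maximum cut.* Define $d(X,X')=\|b_X+b_{\sigma X'}\|/(2\gamma)$, which belongs to $K$ on $T\times T$. By Step 3, any points $X_1,\dots,X_p\in T$ satisfy
$$d(X_i,X_j)=\frac{N(e_i-e_j)}{2\gamma}=\sum_\theta\frac{\nu_\theta}{\gamma}\,\mathrm{cut}(\theta_i,\theta_j).$$
Thus, for every graph on $p$ vertices, the sum $\sum_{e=(i,j)}w_e\,d(X_i,X_j)$ is an average of cut values and is at most $\mathrm{mc}(w)$. Equality is attained by assigning $X$ and $\sigma X$ to the two sides of a maximum cut.

So the family $\{d\}$ on $T$ simulates $\{\mathrm{cut}\}$. By Lemma 3.1(a), $K$ simulates $\{d\}$. Since $\Gamma$ simulates $K$, the theorem follows. $\square$

## 4 Maximization with constraints

We now return to $(P)$. The following definition extends simulation of the cut function to problems with constraints.

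**Definition 4.1** *The pair $(\Gamma,\Delta)$* encodes cuts *if for every $\delta>0$ there are $\tau>0$, a $\Gamma$-sum $H$ and $\Delta$-sums $H_1,\dots,H_q$, with $q\ge0$, having the following property. For every graph, the problem*
$$\begin{array}{lll}(P_w)&\text{maximize}&\sum_{e=(i,j)}w_e\,H(z,x_i,x_j,y_e)\\&\text{subject to}&H_l(z,x_i,x_j,y_e)\ge0\quad\text{for all $l$ and all arcs $e=(i,j)$}\end{array}$$
*has value within $\delta$ of $\mathrm{mc}(w)$, and this remains true when the right-hand sides are lowered to $-\tau$.*

**Theorem 4.1** *If $(\Gamma,\Delta)$ is not exact, then $(\Gamma,\Delta)$ or $(\Delta,\Delta)$ encodes cuts.*

The proof turns constraints into penalties and back. Let $\Delta^\wedge$ be the family of all pointwise minima of finitely many $\Delta$-sums. The first lemma adapts the link between symmetry and linear relaxation in [15].

**Lemma 4.1** *If $\Gamma\cup\Delta^\wedge$ does not break symmetry, then $(\Gamma,\Delta)$ is exact.*

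**Proof.** We may assume that $(M)$ is feasible. Take an optimal solution and fix $\delta>0$. Push all measures forward, coordinatewise, to a fine finite net $A\subseteq D$. Consistent measures on $A$ form a rational polytope, so we can then approximate them by consistent rational measures. In this way we obtain $(\mu,\pi)$, with all probabilities multiples of some $1/L$, such that
$$F_0[\pi]\ge v(M)-\delta,\qquad F_j[\pi]\ge-\delta\quad(j\ge1).$$

Introduce a variable $\tilde x_v$ for each word $v\in A^L$. The symmetric group on $L$ letters permutes the positions in words, and hence these variables. Represent $\pi_t$ as the uniform distribution on the rows of an $L\times k_t$ matrix, with columns $v_{t,1},\dots,v_{t,k_t}$. The letter frequencies of $v_{t,l}$ are given by $\mu_{i(t,l)}$. Lift each sum (2.1) to the invariant sum
$$\widetilde F(\tilde x)=c+\sum_t\frac{w_t}{L!}\sum_gf_t(\tilde x_{gv_{t,1}},\dots,\tilde x_{gv_{t,k_t}}).$$
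If $\tilde x_v$ is the first letter of $v$ for every $v$, then $\widetilde F(\tilde x)=F[\pi]$. If instead $\tilde x$ is fixed by the group, then $\widetilde F(\tilde x)=F(x)$, where $x_i$ is the common value of $\tilde x$ on the words with frequencies $\mu_i$.

The function
$$\widetilde F_0+\delta^{-1}\min\{0,\widetilde F_1+\delta,\dots,\widetilde F_m+\delta\}$$
is an invariant $(\Gamma\cup\Delta^\wedge)$-sum with maximum at least $v(M)-\delta$. By hypothesis it has a fixed maximizer. Hence some $x\in D^n$ satisfies
$$F_0(x)+\delta^{-1}\min\{0,F_1(x)+\delta,\dots,F_m(x)+\delta\}\ge v(M)-\delta.$$
As $\delta\to0$, any cluster point is feasible for $(P)$ and has value at least $v(M)$. $\square$

Say that $(\Gamma,\Delta)$ has a *trade-off* if some feasible instance satisfies $v(P)<\max_{D^n}F_0$. Many copies of such an instance act as a slack variable with a linear price. The underlying convexification by averaging is the familiar Shapley–Folkman effect.

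**Lemma 4.2** *If $(\Gamma,\Delta)$ has a trade-off and $\Gamma\cup\Delta^\wedge$ simulates $\{\mathrm{cut}\}$, then $(\Gamma,\Delta)$ encodes cuts.*

**Proof.** Take an instance with a trade-off, and put
$$\rho(y)=\min_{1\le j\le m}F_j(y),\qquad Y=\{(\rho(y),F_0(y)):y\in D^n\},\qquad\bar s=\max\rho\ge0.$$
For $s\le\bar s$, let
$$\varphi(s)=\max\{b:(a,b)\in\mathrm{conv}\,Y,\ a\ge s\}.$$
This function is concave, nonincreasing and upper semicontinuous, and hence continuous. It equals $\max F_0$ for very negative $s$, whereas $\varphi(\bar s)\le v(P)<\max F_0$. So there is a point $s_0<\bar s$ at which $\varphi$ has a derivative $-\lambda<0$.

For $L$ independent blocks $y=(y^1,\dots,y^L)$, define
$$U(y)=\frac{\sum_kF_0(y^k)-L\varphi(s_0)}{\lambda\sqrt L},\qquad R(y)=\frac{\sum_k\rho(y^k)-Ls_0}{\sqrt L},$$
and let $V_L(g)=\max\{U(y):g+R(y)\ge0\}$ for $g\in\Re$.

Every point of $\mathrm{conv}\,Y$ is a convex combination of three points of $Y$. It is therefore within $c/L$ of an average of $L$ points of $Y$, for a constant $c$. For $g$ in a bounded set and $L$ large, it follows that
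$$\varphi\Big(s_0-\frac g{\sqrt L}+\frac cL\Big)-\frac cL\ \le\ \varphi(s_0)+\frac{\lambda V_L(g)}{\sqrt L}\ \le\ \varphi\Big(s_0-\frac g{\sqrt L}\Big).$$
Differentiability at $s_0$ now gives $V_L(g)\to g$, uniformly on bounded sets.

Let $\psi\in\Delta^\wedge$ and $0<\tau\le1$. Replace the term $\psi(x)$ by the $\Gamma$-sum $U(y)$, in new variables $y$, and impose $\psi(x)+R(y)\ge0$. After the minima are expanded, this condition is a finite list of $\Delta$-sum inequalities. For large $L$, the maximum over $y$ is within $2\tau$ of $\psi(x)$ for every $x$. This holds whether the right-hand sides are $0$ or $-\tau$.

Take a translation of $\mathrm{cut}$ into $\Gamma\cup\Delta^\wedge$ with error $\delta/2$ and weight $W$. Make the above replacement for each of its $\Delta^\wedge$-terms, with $2\tau W\le\delta/2$. The result satisfies Definition 4.1. $\square$

**Proof of Theorem 4.1:**

Suppose that neither pair encodes cuts. Then neither $\Gamma$ nor $\Delta$ simulates $\{\mathrm{cut}\}$. By Theorem 3.1 and Lemma 4.1, both $(\Gamma,\emptyset)$ and $(\Delta,\emptyset)$ are exact. By the same results and Lemma 4.2, each of the pairs $(\Gamma,\Delta)$ and $(\Delta,\Delta)$ is exact if it has a trade-off. We may therefore assume that $(\Gamma,\Delta)$ has none.

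Take an instance for which $(M)$ is feasible. We claim that $(P)$ is feasible. If $(\Delta,\Delta)$ has a trade-off, this follows from its exactness. Otherwise, exactness of $(\Delta,\emptyset)$ gives $\max F_j\ge0$ for every $j\ge1$. If the first $j-1$ constraints can be satisfied together, then imposing them does not lower the maximum of $F_j$, since there is no trade-off. The claim follows by induction.

Finally, $(\Gamma,\Delta)$ has no trade-off and $(\Gamma,\emptyset)$ is exact, so
$$v(P)=\max_{D^n}F_0\ge v(M).$$
Hence $(\Gamma,\Delta)$ is exact. $\square$

**Proof of Theorem 2.1:**

(i) Suppose that the pair is exact. Let $\sigma$ be an involution as in the statement, and let $x$ be optimal. Identify the variables in each orbit of $\sigma$. The uniform distribution on $x$ and $\sigma x$ induces a feasible solution of the marginal relaxation of the identified instance, with value $F_0(x)$. Exactness gives an optimal solution of the original instance that is fixed by $\sigma$.

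If the pair is not exact, apply Theorem 4.1 with $\delta=1/4$. Form $(P_w)$ for the graph with arcs $(1,2)$ and $(2,1)$, each of weight $1/2$. This problem has value at least $3/4$. It is invariant under the involution that exchanges $x_1$ with $x_2$ and $y_{12}$ with $y_{21}$. A fixed feasible point gives a feasible point of the problem for a single loop, and so has value at most $1/4$. If the encoding pair is $(\Delta,\Delta)$, use the objective zero and add the constraint that the objective of $(P_w)$ be at least $1/2$. In both cases we have a feasible symmetric instance of $(\Gamma,\Delta)$ without a fixed optimal solution.

(ii) There are rational constants $\beta<\alpha$ for which it is $\mathcal{NP}$-hard to distinguish $\mathrm{mc}(w)\ge\alpha$ from $\mathrm{mc}(w)\le\beta$, for graphs with rational weights [9]. Apply Theorem 4.1 with $\delta=(\alpha-\beta)/4$, and subtract $\alpha-\delta$ from the objective of $(P_w)$. If the encoding pair is $(\Delta,\Delta)$, require this function to be nonnegative and use the objective zero.

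If $\mathrm{mc}(w)\ge\alpha$, all functions of the resulting instance are nonnegative at some point. If $\mathrm{mc}(w)\le\beta$, then at every point one of them is less than $-\min\{\tau,\delta\}$.

The sums $H,H_1,\dots,H_q$ do not depend on the graph. Scale all functions by a fixed constant so that their weights are at most $1/2$, and let $2\epsilon$ be the resulting gap. Replace the finitely many coefficients of these sums by nearby rationals, raising the constants slightly, so that each function increases everywhere by an amount between $0$ and $\epsilon$. This gives a polynomial-time reduction to the $\epsilon$-problem. $\square$

## 5 Semidefinite relaxation and quadratic classes

We first show, without any complexity assumption, that SDP exactness on a whole class forces exactness of $(M)$. A finite-domain analogue is in [21].

Let $D=\{t\in\Re^d:p_1(t)\ge0,\dots,p_r(t)\ge0\}$ be compact. Suppose that the $p_l$ and the members of $\Gamma$ and $\Delta$ are polynomials of degree at most $2k$. The relaxation $(L_k)$ maximizes $\Lambda(F_0)$ over linear functionals $\Lambda$ on polynomials of degree at most $2k$, subject to
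$$\Lambda(1)=1,\qquad\Lambda(gq^2)\ge0.$$
Here $g$ is any product of at most $2k$ of the constraint polynomials $F_j$ and $p_l(x_i)$, and $q$ is any polynomial with $\deg(gq^2)\le2k$. This is at least as strong as level $k$ of Lasserre's hierarchy [16]. For quadratic data, $(L_1)$ is at least as strong as the standard SDP relaxation.

**Theorem 5.1** *In this polynomial setting, suppose that $v(L_k)=v(P)$ for some fixed $k$ and all instances, feasible or not. Then $(\Gamma,\Delta)$ is exact.*

**Proof.** We use Grigoriev's theorem [8]. For every sufficiently large odd $n$, there is a linear functional $E$ on the functions of degree at most $12k$ on $\{-1,+1\}^n$ such that
$$E(1)=1,\qquad E(q^2)\ge0\ \ (\deg q\le6k),\qquad E\Big(q\sum_i\omega_i\Big)=0\ \ (\deg q<12k).$$
Fix such an $n$, and put $\zeta=1/(2n(n-1))$. In the complete graph with equal weights, the cut $\omega$ has value $\zeta n^2-\zeta(\sum_i\omega_i)^2$. Thus $\mathrm{mc}(w)=\zeta n^2-\zeta$.

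Suppose that $(\Gamma,\Delta)$ is not exact, and apply Theorem 4.1 with $8\delta<\zeta$. First solve $(P_w)$ for the graph on the vertices $-1,+1$ with all four arcs of weight $1/4$. This gives feasible blocks $z$, $x_a$, $y_{ab}$, where $a,b\in\{-1,+1\}$, whose four values $H_{ab}$ sum to at least $2-4\delta$. The problems for a single arc and a single loop show that $H_{ab}\le\mathrm{cut}(a,b)+\delta$. Hence
$$H_{ab}\ge\mathrm{cut}(a,b)-7\delta\qquad\text{for all }a,b.$$

Now take $(P_w)$ for the complete graph, with objective $F$. Given $\omega$, form a point $x(\omega)$ by keeping $z$, assigning $x_{\omega_i}$ to vertex $i$, and assigning $y_{\omega_i\omega_j}$ to the arc $(i,j)$. Each coordinate depends on at most two signs. Define $\Lambda(q)=E\big(q(x(\omega))\big)$.

At $x(\omega)$, every constraint polynomial is a nonnegative function of at most two signs. The polynomial $F^*=F-\zeta n^2+7\delta$ is a sum of such functions and a multiple of $(\sum_i\omega_i)^2$. Expand $gq^2$, allowing $F^*$ among the factors of $g$. The functional $E$ annihilates every term containing $(\sum_i\omega_i)^2$. Each remaining term is the square of a function of degree at most $4k+2k$.

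Thus $\Lambda$ is feasible for $(L_k)$, even with the extra constraint $F^*\ge0$. However, every feasible point of $(P_w)$ has $F^*\le8\delta-\zeta<0$. If $(\Gamma,\Delta)$ is the encoding pair, this is a gap in the objective value. If $(\Delta,\Delta)$ is the encoding pair, the extra constraint gives an infeasible instance with a feasible relaxation. Both contradict the hypothesis. $\square$

The marginal relaxation can be exact when a natural SDP relaxation is not. Supermodular quadratic maximization over a box is an example, by [1] and the counterexample in [6].

Theorem 2.1 reduces a hardness proof to a single instance with a relaxation gap or a broken symmetry. As an illustration, Zhang's sign condition is the exact boundary for his constraints, with or without the restriction $x\ge0$.

**Corollary 5.1** *Let $D$ be $[-1,1]$ or $[0,1]$, let $\Delta=\{t^2,-t^2\}$, and let $\Gamma$ be a finite set of quadratic forms. If all their off-diagonal coefficients are nonnegative, then $(\Gamma,\Delta)$ is exact. Otherwise its $\epsilon$-problem is $\mathcal{NP}$-hard for some $\epsilon>0$.*

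**Proof.** The first claim was shown in Section 2. Suppose that a form in $\Gamma$ has $q_{12}<0$. Evaluate it at $(x_1,x_1,x_2,\dots,x_2)$, subject to $x_1^2=1/2$ and $x_2^2=0$. Then $v(P)=(q_{11}+q_{22})/2+q_{12}$. The uniform measure on the first two unit vectors gives $v(M)\ge(q_{11}+q_{22})/2$. $\square$

The same test applies to vector-valued variables.

**Corollary 5.2** *Let $\Delta=\emptyset$. In each of the following cases, the $\epsilon$-problem is $\mathcal{NP}$-hard for some $\epsilon>0$.*

*(a) $\Gamma=\{h\}$, where $h$ is symmetric and continuous on $D\times D$ and has no maximizer on the diagonal.*

*(b) $\Gamma=\{f,-f\}$, where $f$ is continuous on $D^k$ and is not a sum of functions of one argument each.*

*(c) $D$ is the unit sphere in $\Re^d$ with $d\ge2$, and $\Gamma$ consists of $\langle s,t\rangle$, the coordinate functions and their negatives.*

**Proof.** In (a), the instance $h(x_1,x_2)$ has no symmetric maximizer. In (b), $f$ has a nonzero mixed difference, say in its first two arguments. The sum
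$$f(x,y,z)+f(x',y',z)-f(x,y',z)-f(x',y,z)$$
has a positive maximum. It is invariant under exchanging $(x,y)$ with $(x',y')$, and it vanishes at the fixed points.

In (c), take unit vectors $a_1,a_2,a_3$ with pairwise inner products $-1/2$. Let $u_i(x)$ be the sum of $\|x+p\|+\|x-p\|$, with $p$ ranging over an orthonormal basis of $a_i^\perp$, shifted so that $\max_Du_i=0$. Its maximizers are $\pm a_i$. Since $\|x\pm p\|=\max_{y\in D}\langle x\pm p,y\rangle$, auxiliary variables turn
$$\sum_{i<j}\langle x_i,x_j\rangle+\lambda\sum_{i=1}^3u_i(x_i)$$
into a $\Gamma$-sum. Its maximum tends to $1/2$ as $\lambda\to\infty$. In $(M)$, let $x_i$ be uniform on $\pm a_i$, let the auxiliary variables respond optimally, and couple each pair $x_i,x_j$ with opposite signs. This gives $v(M)\ge3/2$.

In each case Theorem 2.1 completes the proof. $\square$

Taking $h(s,t)=-\langle s,t\rangle$ on a sphere in (a) recovers Piddock's theorem [17] that maximum cut of any fixed rank is hard to approximate. Part (b) is an analogue, for arbitrary compact domains and with a constant gap, of the classification of two-qubit product-state problems in [11]. Part (c) has nonnegative couplings and an arbitrary linear term, and for $d=1$ it is a minimum-cut problem.

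## References

[1] F. Bach, Submodular functions: from discrete to continuous domains, *Mathematical Programming* 175 (2019) 419-459.

[2] H. Bauermeister, E. Laude, T. Möllenhoff, M. Moeller and D. Cremers, Lifting the convex conjugate in Lagrangian relaxations: a tractable approach for continuous Markov random fields, arXiv:2107.06028, 2021.

[3] M. Bodirsky, É. Bonnet and Ž. Semanišinová, A complexity dichotomy for temporal valued constraint satisfaction problems, arXiv:2409.07285, 2024.

[4] M. Bodirsky, P. Jonsson and T. von Oertzen, Essential convexity and complexity of semi-algebraic constraints, *Logical Methods in Computer Science* 8(4) (2012).

[5] M. Bodirsky, M. Mamino and C. Viola, Submodular functions and valued constraint satisfaction problems over infinite domains, arXiv:1804.01710, 2018.

[6] S. Burer, K. Natarajan and R. Willemsen, On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems, arXiv:2504.03996, revised 2026.

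[7] M.X. Goemans and D.P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *Journal of the ACM* 42 (1995) 1115-1145.

[8] D. Grigoriev, Complexity of Positivstellensatz proofs for the knapsack, *Computational Complexity* 10 (2001) 139-154.

[9] J. Håstad, Some optimal inapproximability results, *Journal of the ACM* 48 (2001) 798-859.

[10] A. Huber, A. Krokhin and R. Powell, Skew bisubmodularity and valued CSPs, *SIAM Journal on Computing* 43 (2014) 1064-1084.

[11] J. Kallaugher, O. Parekh, K. Thompson, Y. Wang and J. Yirka, Complexity classification of product state problems for local Hamiltonians, arXiv:2401.06725, 2024.

[12] S. Kim and M. Kojima, Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations, *Computational Optimization and Applications* 26 (2003) 143-154.

[13] M. Kojima, S. Kim and N. Arima, Separable QCQPs and their exact SDP relaxations, arXiv:2604.02968, 2026.

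[14] A. Koldobsky, *Fourier Analysis in Convex Geometry*, American Mathematical Society, Providence, 2005.

[15] V. Kolmogorov, J. Thapper and S. Živný, The power of linear programming for general-valued CSPs, *SIAM Journal on Computing* 44 (2015) 1-36.

[16] J.B. Lasserre, Global optimization with polynomials and the problem of moments, *SIAM Journal on Optimization* 11 (2001) 796-817.

[17] S. Piddock, Quantum Max-Cut is NP hard to approximate, arXiv preprint, 2025.

[18] P. Raghavendra and D. Steurer, How to round any CSP, *Proceedings of the 50th IEEE Symposium on Foundations of Computer Science* (2009) 586-594.

[19] S. Sojoudi and J. Lavaei, Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure, *SIAM Journal on Optimization* 24 (2014) 1746-1778.

[20] J. Thapper and S. Živný, The complexity of finite-valued CSPs, *Journal of the ACM* 63 (2016), Article 37.

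[21] J. Thapper and S. Živný, The limits of SDP relaxations for general-valued CSPs, *ACM Transactions on Computation Theory* 10 (2018), Article 12.

[22] Y. Xia, A survey of hidden convex optimization, arXiv:1902.10921, 2019.

[23] S. Zhang, Quadratic maximization and semidefinite relaxation, Econometric Institute Report 9833/A, Erasmus University Rotterdam, 1998; *Mathematical Programming* 87 (2000) 453-465.
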